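# A Short Proof of the Mistake Bounds for the Noise-Free Multi-Armed Bandit Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nakamura, Helmbold and Warmuth proved that the minimax expected number of mistakes in the $T$-round, $K$-armed bandit game with $\{0,1\}$-losses, an adaptive adversary and $\alpha$ lossless arms is $K-\alpha-\Theta(1/T)$. We give a short, self-contained proof. The upper bound follows one arm at a time, and the lower bound deals the losses from a shuffled deck of cards. The proof also finds the constant: the value is $K-\alpha-\alpha(K-\alpha)/T+O(1/T^2)$.

*Keywords:* online learning, bandit problem, mistake bound, adaptive adversary

## 1. Introduction

The *noise-free multi-armed bandit game* lasts $T$ rounds. In every round an adversary secretly gives each of $K$ arms a loss of 0 or 1, and a player picks one arm and learns only its loss. A loss of 1 counts as a mistake. The adversary may react to earlier picks, but must leave at least $\alpha\ge1$ arms without any loss. A player who abandons an arm after a mistake makes at most $K-\alpha$ mistakes. The question is how much randomization can save.

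Adversarial bandits are usually studied through regret [2]. Mistake bounds under bandit feedback, including the effect of adaptivity, have also been studied for multiclass prediction [3, 4]. The present game is due to Nakamura, Helmbold and Warmuth [1], who showed that the saving is $\Theta(1/T)$. We know of no other proof of their theorem. They first analyze an auxiliary *survival game*. Their upper bound then uses a product identity covering all schedules of losses. Their lower bound uses an adversary that computes its best time to attack from the player's conditional probabilities. This adversary is run on consecutive periods, whose lengths are optimized by Lagrange multipliers and then rounded.

Our lower bound is easiest to see for two arms and $\alpha=1$. Shuffle $T+1$ cards, exactly one of which is bad, and put one face down on each arm. An arm has loss 1 when it holds the bad card. Picking an arm turns up its card, and a good card is then replaced from the deck. To avoid all mistakes, the player must turn up $T$ good cards. Whatever the strategy, this has probability $1/(T+1)$. The general case needs only $K-\alpha$ bad cards in place of one, with no auxiliary game and no division into periods.

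For the upper bound we keep the gradually sticking probabilities of [1], but do not reset their clock after a mistake. Each arm that receives a loss is then avoided from that round on with probability at least $\alpha/(T+K-1)$, and linearity of expectation finishes the proof.

Sec. 2 fixes notation. Secs. 3 and 4 contain the entire proof of the main theorem. Sec. 5 shows that the finite-$T$ mistake bounds of [1] are also recovered, and settles the conjecture of [1] on the survival game. Sec. 6 states what remains open.

## 2. Problem Setting

Let $T\ge1$ and $1\le\alpha<K$ be integers. Write $[n]=\{1,\dots,n\}$ and
$$m=K-\alpha,\qquad n_t=K+t-1 .$$
In round $t\in[T]$ the adversary chooses $\boldsymbol\ell_t\in\{0,1\}^K$, knowing all earlier rounds. The player, knowing only its own earlier choices and their losses, chooses $I_t\in[K]$ and observes $\ell_{t,I_t}$. On every play of the game, at least $\alpha$ arms must have total loss 0. The number of mistakes is $M=\sum_t\ell_{t,I_t}$, and $L^*(K,T,\alpha)$ is the minimax value of $\mathbb E[M]$.

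Both sides may randomize. This gives the adversary no extra power, since against a given player some fixed outcome of its random choices does at least as well as the average.

An arm is *polluted* from the first round in which its loss is 1, that round included, and is *clean* before then. An arm is *live* if the player has not yet made a mistake on it. Let $r_t$ be the number of live arms at the start of round $t$. Let $\mathcal F_t$ be the history up to and including $\boldsymbol\ell_t$, but excluding $I_t$.

## 3. Mistake Upper Bound for the Noise-Free Bandit Game

We begin with the player. Up to its first mistake, Algorithm 1 coincides with GradSticking$(T,K,1)$ of [1].

> **Algorithm 1: Player Stick**
>
> **for** $t=1,\dots,T$:
>
> - If $t=1$ or round $t-1$ was a mistake, choose a live arm uniformly.
> - Otherwise, choose each live arm other than $I_{t-1}$ with probability $1/n_t$, and choose $I_{t-1}$ with the remaining probability.

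Since $r_t\le K\le n_t$, *every live arm is chosen with probability at least $1/n_t$*.

The following standard submartingale argument lets us multiply conditional probabilities when the factors depend on the history.

**Lemma 1.** *Let $E_0\supseteq E_1\supseteq\dots\supseteq E_T$ be events, with $E_0$ certain, and let $w_0=1$. Suppose that for each $t\in[T]$ the history $\mathcal F_t$ determines whether $E_{t-1}$ holds and, when it does, determines a number $w_t>0$ with*
$$P(E_t\mid\mathcal F_t)\ge w_t/w_{t-1}. \tag{1}$$
*If $w_T\ge c$ on $E_T$ for a constant $c>0$, then $P(E_T)\ge c$.*

(Proof) Let $Z_t=1/w_t$ on $E_t$ and $Z_t=0$ elsewhere. By (1), $\mathbb E[Z_t]\ge\mathbb E[Z_{t-1}]$. Hence $1\le\mathbb E[Z_T]\le P(E_T)/c$. □

**Theorem 1.** *Against every adversary, Stick satisfies*
$$\mathbb E[M]\le m-\frac{\alpha m}{T+K-1}.$$

(Proof) Order the polluted arms by the round in which they become polluted, breaking ties by index. Fix $j\in[m]$. Let $x$ be the $j$th of them and $\tau$ its round of pollution, with $\tau=\infty$ if there is no such arm. Let $E_t$ be the event that $x$ is not chosen in any round $u$ with $\tau\le u\le t$. At most $m$ arms are polluted and each causes at most one mistake, so it suffices to show $P(E_T)\ge\alpha/n_T$.

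Apply Lemma 1 with
$$w_t=1\quad(t<\tau),\qquad w_t=\frac{r_t-1}{n_t}\quad(t\ge\tau).$$
If $E_{t-1}$ holds and $t\ge\tau$, then $x$ and at least $\alpha$ clean arms are live, so $r_t-1\ge\alpha$. Thus $w_t>0$ on $E_{t-1}$, and $w_T\ge\alpha/n_T$ on $E_T$.

Condition (1) is trivial for $t<\tau$. Otherwise, assuming $E_{t-1}$, we bound the probability of avoiding $x$ in round $t$.

1. If $t=\tau$, there are $r_t-1$ other live arms, so the probability is at least $(r_t-1)/n_t=w_t/w_{t-1}$.
2. If $t>\tau$ and round $t-1$ was not a mistake, then $r_t=r_{t-1}$ and $x\ne I_{t-1}$. The probability is $1-1/n_t=n_{t-1}/n_t=w_t/w_{t-1}$.
3. If $t>\tau$ and round $t-1$ was a mistake, then $r_t=r_{t-1}-1$. The probability is $1-1/r_t=(r_t-1)/(r_{t-1}-1)\ge w_t/w_{t-1}$. □

**Remark 1.** Precede the game by one fictitious pull of each arm. Until the first mistake, the latest pulls of the $K-1$ arms not currently chosen evolve as a reservoir sample [5]. Martingales were used to analyze reservoir sampling against adaptive adversaries by Ben-Eliezer and Yogev [6].

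## 4. Mistake Lower Bounds for the Noise-Free Bandit Game

We turn to the adversary. Its only tuning parameter is a number $s\ge0$ of spare cards.

> **Algorithm 2: Adversary Deal$(s)$**
>
> **initialize:** Uniformly shuffle $K+s$ distinct cards, of which $m$ are *bad* and $\alpha+s$ are *good*. Deal one face down to each arm. The other $s$ cards form the stock.
>
> **for** $t=1,\dots,T$:
>
> - Give loss 1 to exactly the arms holding bad cards.
> - Observe $I_t$ and turn its card face up, if it is not already.
> - If that card is good and the stock is nonempty, discard it and deal the next card face down to arm $I_t$.

A bad card never leaves its arm, so at most $m$ arms are polluted and the adversary is legal.

List the cards in the order in which they are turned up, followed by all remaining cards in their original deck order. Call a bad card *early* if it is among the first $T$ cards of the list and is preceded by at most $s$ good cards.

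**Lemma 2.** *For every player, the list is a uniformly random ordering of the cards, and $M$ is at least the number of early cards.*

(Proof) Fix the player's random bits. The player learns only about cards that have been turned up, so the cards listed so far determine the deck position of the next card to be listed. That card is therefore uniform among the unlisted cards. This proves the first claim.

If more than $s$ good cards are turned up during the game, then every early card is turned up too, and each costs a mistake. Otherwise every good card that is turned up gets replaced. The $T-M$ rounds without a mistake then turn up distinct good cards, all among the first $T$ of the list. This leaves room for at most $M$ early cards. □

**Theorem 2.** *Against every player, Deal$(T-1)$ forces*
$$\mathbb E[M]\ge\frac{mT}{T+K-1}, \tag{2}$$
*and, if $T\ge m$, Deal$(T-m)$ forces*
$$\mathbb E[M]\ge m-\frac{\alpha m}{T-m+\alpha+1}. \tag{3}$$

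(Proof) By Lemma 2, $\mathbb E[M]$ is at least $m$ times the probability that a given bad card is early.

For $s=T-1$, the card is early exactly when it is among the first $T$ of the $T+K-1$ cards. This gives (2).

For $s=T-m$, a bad card preceded by at most $s$ good cards has at most $s+m-1=T-1$ predecessors. So it is early exactly when at most $s$ good cards precede it. The number of good cards preceding it is uniform on $\{0,\dots,\alpha+s\}$, so this has probability $1-\alpha/(s+\alpha+1)$. This gives (3). □

Theorems 1 and 2 together give the main theorem of [1], with a sharp constant.

**Theorem 3.** *For all $1\le\alpha<K$ and $T\ge K-\alpha$,*
$$\frac{\alpha(K-\alpha)}{T+K-1}\;\le\;K-\alpha-L^*(K,T,\alpha)\;\le\;\frac{\alpha(K-\alpha)}{T-K+2\alpha+1}.$$
*In particular, for fixed $K$ and $\alpha$,*
$$L^*(K,T,\alpha)=K-\alpha-\frac{\alpha(K-\alpha)}{T}+O\!\left(\frac1{T^2}\right)=K-\alpha-\Theta\!\left(\frac1T\right).$$
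*For $\alpha=K-1$ the two bounds agree, and $L^*(K,T,K-1)=1-\frac{K-1}{T+K-1}$ for every $T\ge1$.*

**Remark 2.** The first claim of Lemma 2 is the folklore fact that no way of choosing among face-down cards improves the odds. Deal$(0)$ is the oblivious adversary of [1, Sec. 5.2], and for $\alpha=1$ it is the guessing game used in [3]. An adversary that keeps its random choices until the player pulls a relevant arm also appears in the regret lower bound of Chase, Ito and Mehalel [7].

## 5. Comparison with the Earlier Bounds

The bounds of [1] place the coefficient of $1/T$ between $\alpha$ and $\bigl(\sum_{j=\alpha}^{K-1}\sqrt j\bigr)^2$. Theorem 3 shows that it is $\alpha(K-\alpha)$. This section, which Theorem 3 does not depend on, shows that nothing is lost for small $T$ either.

### 5.1. Upper Bound

For small $T$, the bound of [1, Theorem 4] can be smaller than that of Theorem 1. It follows from a second use of Lemma 1. Put
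$$Q(K,t,c)=\prod_{h=0}^{t-1}\frac{c+h}{K+h}.$$

**Proposition 1** ([1, Theorem 4]). *For every $T\ge1$,*
$$L^*(K,T,\alpha)\le\sum_{j=1}^{\min\{T,m\}}\prod_{i=1}^{j}\bigl(1-Q(K-i+1,T-i+1,\alpha)\bigr).$$

(Proof) Let $c_t\ge\alpha$ be the number of clean arms in round $t$, with $c_0=K$. Let $E_t$ be the event that in each round up to $t$, Stick chooses an arm that is clean in that round. Put $w_t=Q(K,t,c_t)$ and assume $E_{t-1}$.

If $c_t=c_{t-1}$, then no polluted arm is the previous choice, so
$$P(E_t\mid\mathcal F_t)=1-\frac{K-c_t}{n_t}=\frac{w_t}{w_{t-1}}.$$
If $c_t<c_{t-1}$, then $P(E_t\mid\mathcal F_t)\ge c_t/n_t$, while
$$w_t=\frac{c_t}{n_t}\,Q(K,t-1,c_t+1)\le\frac{c_t}{n_t}\,w_{t-1}.$$
By Lemma 1, Stick makes no mistake with probability at least $Q(K,T,\alpha)$.

Now, as in [1], delete the chosen arm after each mistake and restart on the remaining arms. Let $U(K,T)$ be this player's worst-case expected number of mistakes. It is nondecreasing in $T$, because the player does not use $T$ and the adversary can append zero vectors. A deleted arm is not lossless, so
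$$U(K,T)\le\bigl(1-Q(K,T,\alpha)\bigr)\bigl(1+U(K-1,T-1)\bigr).$$
Since $U=0$ when $T=0$ or $K=\alpha$, expanding the recursion proves the claim. □

### 5.2. Lower Bound

Put $F(T,K,k)=\binom{K-1}{k}\big/\bigl(T-1+\binom Kk\bigr)$. The lower bound of [1, Theorem 5] is the left side of (4) below, and the closed forms in [1, Corollaries 3–5] are derived from it. Our bound (2) is at least as large for every choice of the parameters. The calculation is in Appendix A.

**Proposition 2.** *Let $T_1,\dots,T_p$ and $k_1,\dots,k_p$ be positive integers with sums $T$ and $m<K$, respectively. Then*
$$\sum_{i=1}^p\Bigl(1-F\bigl(T_i,\;K-\textstyle\sum_{j<i}k_j,\;k_i\bigr)\Bigr)\le\frac{mT}{T+K-1}. \tag{4}$$

### 5.3. Survival Game

In the survival game with parameter $1\le k<K$, the adversary plays zero vectors until a round of its choice. From then on it plays one fixed vector with exactly $k$ ones. The game ends at the first mistake or after $T$ rounds. By [1, Theorem 1], some player avoids all mistakes with probability at least $(K-k)/(K+(T-1)k)$ against every such adversary. It is conjectured in [1, Sec. 6] that this is optimal. Dealing cards to sets of arms proves the conjecture.

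**Proposition 3.** *There is a survival game adversary against which every player has no-mistake probability exactly $(K-k)/(K+(T-1)k)$.*

(Proof) Let $a=\binom{K-1}{k-1}$. Shuffle $N=\binom Kk+(T-1)a$ cards, one of them bad, and deal one to each $k$-set of arms. If a set holds the bad card, its arms have loss 1. All other losses are 0. When an arm is chosen, turn up the cards of the $a$ sets containing it. If all are good and rounds remain, replace them from the stock.

Fix the player's random bits. If the player saw only zeros, it would turn up a fixed set of $Ta$ deck positions. It survives exactly when the bad card is in none of them. This has probability $1-Ta/N$, which is the stated value because $\binom Kk=aK/k$. □

## 6. Concluding Remarks

Both halves of the proof use linearity of expectation, over polluted arms for the player and over bad cards for the adversary. The adversary needs no knowledge of the player's algorithm. The player uses neither $T$ nor $\alpha$, so for fixed $K$, knowing them can save only $O(1/T^2)$ expected mistakes. This partly answers the question in [1] of whether knowing $\alpha$ helps. We leave open an exact formula for $L^*(K,T,\alpha)$ when $K-\alpha\ge2$.

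## Appendix A. Proof of Proposition 2

(Proof) For $1\le k<K$ we have $C=\binom Kk\ge K$, so
$$F(T,K,k)=\frac{K-k}{K}\cdot\frac{C}{T-1+C}\ge\frac{K-k}{T+K-1}.$$
Hence
$$1-F(T,K,k)\le\frac{T+k-1}{T+K-1}\le\frac{kT}{T+K-1},$$
which is the case $p=1$.

For $p>1$, put $u=T_1$, $v=T-u$, $k=k_1$, $l=m-k$, $A=K-1$ and $B=A-k\ge l$. Apply the case $p=1$ to the first term of (4), and induction to the other terms. It remains to show
$$\frac{ku}{u+A}+\frac{lv}{v+B}\le\frac{(k+l)(u+v)}{u+v+A}.$$
The right side minus the left side, multiplied by $u+v+A$, equals
$$\frac{kAv}{u+A}+\frac{l(uB-kv)}{v+B}.$$
This is nonnegative if $uB\ge kv$. Otherwise $uB<kv\le Av$, so $A/(u+A)\ge B/(v+B)\ge l/(v+B)$. The first term is then at least $klv/(v+B)$, and the sum is again nonnegative. □
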